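# Paying for the Cap in Liquid Democracy: From $k$ Casting Voters to $3k-3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Liquid Democracy with voting costs, an organizer decides who casts a ballot and routes all other votes to these voters along edges of trust. Under a cap $\ell$ on voting power, the routing is NP-hard even when a correct set of $k$ casting voters is known. We ask how many more ballots must be paid for to make it easy. For every $k\ge2$, the answer is exactly $2k-3$, unless P = NP: a solution with $3k-3$ casting voters can be found in polynomial time, while finding one with $3k-4$ is NP-hard. For positive voting costs within a factor $\rho$ of each other, this yields a $(1+\ln\ell+2\rho)$-approximation of the minimum cost that never exceeds the cap. If the cap may be exceeded by an integer factor $c\ge 3$, the worst-case proportion of extra ballots falls to $2^{-\Theta(c)}$. If we instead bound the sum of path lengths to each casting voter, then, unless P = NP, efficient algorithms must sometimes make a constant fraction of the electorate vote, already for $k=2$.

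## 1 Introduction

A cap on voting power is a promise made to the electorate, whereas a budget is a plan made by the organizer. When it is difficult to respect both, an organizer will often prefer to keep the promise and pay a few more people to vote. It is then important to know how many more will be needed.

Alouf-Heffetz et al. (2025) introduced a model of Liquid Democracy in which this question can be posed. Voters approve possible delegates, voting and delegating have costs, and the casting voters are chosen centrally. The authors refine the basic problem in three ways. They bound the length of each delegation path (*Bounded Max Length*), the power of each casting voter (*Bounded Power*), or the sum of the lengths of the paths to each casting voter (*Bounded Sum Length*). All three problems turn out to be polynomially solvable if everyone approves at most one delegate, and NP-complete if two are allowed.

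Earlier algorithms for limiting power keep the casting voters fixed and give up on the cap. Gölz et al. (2021) connect that task to confluent flows. Through the work of Chen et al. (2007), they approximate the maximum power within $1+\ln k$ for $k$ casting voters, and they show that a logarithmic factor is unavoidable unless P = NP. For the related problem of cutting an undirected graph into $k$ connected parts, Casel et al. (2021) approximate the size of the largest part within a factor of 3. In all of these results the number of parts is exact and their size is approximate. We study the reverse, for which we know of no earlier nontrivial guarantee on general delegation graphs.

Our work also relates to proposals that let a voter split her votes among several delegates (Gölz et al., 2021; Utke and Schmidt-Kraepelin, 2023). We determine how many ballots such splitting can save, when the cap applies to all the votes that any one voter handles.

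### Our Contribution

Solving an instance involves two tasks: choosing the casting voters and routing the votes. We isolate the second one.

> *Suppose that we are told the $k$ casting voters of a valid solution. How many more voters must cast a ballot before a valid solution can be found efficiently?*

We call this number the *surcharge*. It separates the three problems completely. The table shows the worst-case surcharge of polynomial-time algorithms on $n$ voters, assuming P ≠ NP.

| Problem | Bound kept exactly | Bound relaxed by a fixed integer factor $c\ge3$ |
|---|---|---|
| Bounded Max Length | $0$ | $0$ |
| Bounded Power | exactly $2k-3$, for each $k\ge2$ | $2^{-\Theta(c)}k$, for the worst $k$ |
| Bounded Sum Length | $\Omega(n)$, already for $k=2$ | $\Omega(n)$, for $k$ bounded in terms of $c$ |

The value $2k-3$ is our main result. The lower bound holds on acyclic graphs in which everyone approves at most two delegates. The upper bound needs only a solution with split votes. As a by-product, $k\ge 2$ casting voters with splitting can always be replaced by $3k-3$ without it, and sometimes by no fewer.

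We then remove the assumption that the casting voters are known. For positive voting costs within a factor $\rho$ of each other, we approximate the minimum cost of Bounded Power within $H_\ell+2\rho$, where $H_\ell=1+\frac12+\dots+\frac1\ell$, and we never exceed the cap $\ell$. Unless P = NP, neither term admits a smaller leading constant.

Our main algorithm borrows two flow operations and a tree argument from Chen et al. (2007). At the point where their algorithm overloads a sink, ours creates a new one. This can happen very often. The new observation is that the created sinks form $k$ chains, along which most of them can be withdrawn afterwards.

The Appendix contains complete proofs.

## 2 Model and Definitions

We use the model of Alouf-Heffetz et al. (2025). A *cLD election* $(G(N,E),v,d)$ consists of a loopless directed *delegation graph* on $n$ voters, together with nonnegative voting costs $v(u)$ and delegating costs $d(u)$. Voter $u$ *approves* $w$ if $(u,w)\in E$. The maximum out-degree is denoted by $\Delta$.

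A *solution* $(C,D)$ consists of a set $C$ of *casting voters* and a set $D$ containing one outgoing edge of every other voter. We always require that following $D$ leads every voter to $C$. Hence $(N,D)$ is a forest of trees directed towards their roots, which are the casting voters. The *cost* of the solution is $\sum_{u\in C}v(u)+\sum_{u\notin C}d(u)$. Costs are *uniform* if $v\equiv1$ and $d\equiv0$.

The *voting power* of a casting voter is the size of her tree. Her *length sum* is the sum of the depths of its members. An *$\ell$-solution* is a solution in which all voting powers are at most the positive integer $\ell$, as Bounded Power requires. Bounded Max Length instead requires all depths to be at most $\ell$, and Bounded Sum Length requires this of all length sums. For each of the three constraints we consider the following problem.

| | **Delegation Completion** |
|---|---|
| **Input** | A delegation graph, a bound $\ell$, and a set $S$ that is promised to be the set of casting voters of some solution satisfying the constraint. |
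| **Task** | Find a solution $(C,D)$ that satisfies the constraint, has $S\subseteq C$, and has a small *surcharge* $\lvert C\setminus S\rvert$. |

**Remark 2.1.** For Bounded Max Length no surcharge is needed. A breadth-first forest directed towards $S$ gives every voter her smallest possible depth.

For $f:E\to\mathbb R_{\ge0}$, let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the total flow entering and leaving $u$. We call $f$ a *split $\ell$-solution on $S$* if

- $\mathrm{out}(u)=0$ for $u\in S$, and $\mathrm{out}(u)=1+\mathrm{in}(u)$ for $u\notin S$;
- $1+\mathrm{in}(u)\le\ell$ for every voter $u$.

Every $\ell$-solution gives a split $\ell$-solution on its casting voters. Since all $n$ votes end in $S$, a split $\ell$-solution on $S$ implies $\lceil n/\ell\rceil\le|S|$.

A *follower* of $u$ is a voter who approves only $u$ and whom nobody approves.

**Example 2.2.** Let $a$ and $b$ approve nobody, let $h$ approve both of them, and give each of the three voters one follower. For $\ell=3$ there is a split solution on $\{a,b\}$, in which $h$ passes one vote to each. Without splitting, a third casting voter is needed.

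The following standard consequence of flow theory (cf. Megiddo, 1974) makes split solutions easy to work with.

**Lemma 2.3.** *There is a polynomial-time computable, nondecreasing, submodular function $g:2^N\to\{0,\dots,n\}$, with $g(\emptyset)=0$ and $g(\{u\})\le\ell$ for all $u$, such that a split $\ell$-solution on $S$ exists if and only if $g(S)=n$. In that case an integral one can be found in polynomial time.*

## 3 Surcharge under Bounded Power

We first show that splitting can be removed without raising the cap.

**Theorem 3.1.** *Let $q=\lceil n/\ell\rceil$. Given a set $S$ on which a split $\ell$-solution exists, one can compute in polynomial time an $\ell$-solution $(C,D)$ with $S\subseteq C$ and*
$$|C\setminus S|\le\max\{0,\,2q-3\}.$$
*In particular, if $|S|=k\ge2$, then $|C|\le3k-3$.*

*Proof Sketch.* We grow trees backwards from $S$, simplifying the flow as we go. Whenever this process stalls, some tree receives flow from a single voter. We stop growing that tree and start a new one at that voter. The outcome is $|S|$ chains of trees of size at most $\ell$, in which each root can delegate into the preceding tree.

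Next, we merge consecutive trees greedily. Any two consecutive merged trees hold more than $\ell$ voters, which bounds the surcharge by $2q-2$. If this bound is attained, the last trees of all chains together hold at most $\ell$ voters, and two of them can be merged. ∎

Testing all sets of at most $k$ voters with Lemma 2.3 gives the following.

**Corollary 3.2.** *Let $k\ge2$. If some $\ell$-solution has at most $k$ casting voters, then one with at most $3k-3$ casting voters can be found in time $n^{k+O(1)}$.*

The counting behind Theorem 3.1 may look generous, but not a single ballot can be saved.

**Theorem 3.3.** *Fix $k\ge2$. Given $\ell$ and an acyclic delegation graph with $\Delta=2$ in which exactly $k$ voters approve nobody, it is NP-hard to distinguish between the following cases:*

1. *these $k$ voters are the casting voters of an $\ell$-solution;*
2. *every $\ell$-solution has at least $3k-3$ casting voters.*

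*Proof Sketch.* We encode a 3-CNF formula in a gadget with two exits. If the formula is satisfiable, the gadget can send a large bundle of votes to its main exit and several small bundles to its side exit. Otherwise, the large bundle either takes the side exit or drags a small bundle along. We arrange $2k-3$ gadgets in two layers so that either event violates the cap. For an unsatisfiable formula, every gadget then needs a casting voter of its own. ∎

The same instances show, with no complexity assumption, that Theorem 3.1 measures the value of splitting exactly.

**Proposition 3.4.** *For every $k\ge2$ there are a delegation graph and a cap $\ell$ that admit a split $\ell$-solution on $k$ voters, but no $\ell$-solution with fewer than $3k-3$ casting voters.*

### 3.1 Choosing the Casting Voters

We now drop the assumption that $S$ is given. Let $\mathrm{OPT}$ be the minimum cost of an $\ell$-solution, and let $v_{\max}$ and $v_{\min}$ be the largest and smallest voting costs.

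By Lemma 2.3, choosing $S$ is a submodular covering problem. It can therefore be handled greedily, as is customary for covering with hard capacities (Wolsey, 1982; Chuzhoy and Naor, 2006). The surcharge in Theorem 3.1 depends only on $n/\ell$, so the losses of the two stages add up rather than multiply.

**Theorem 3.5.** *An $\ell$-solution of cost at most $H_\ell\cdot\mathrm{OPT}+2\lceil n/\ell\rceil v_{\max}$ can be computed in polynomial time. If $v_{\min}>0$ and $\rho=v_{\max}/v_{\min}$, its cost is at most $(H_\ell+2\rho)\,\mathrm{OPT}$.*

Under uniform costs, this is a $(\ln\ell+3)$-approximation for partitioning a digraph into the fewest rooted trees with at most $\ell$ vertices each. Both terms of the ratio are needed.

**Theorem 3.6.** *Unless P = NP, the following hold for polynomial-time algorithms that return $\ell$-solutions.*

1. *There is a constant $\alpha$ such that, for every sufficiently large fixed $\ell$, no algorithm has approximation ratio $\ln\ell-\alpha\ln\ln\ell$, even under uniform costs.*
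2. *For all constants $\varepsilon\in(0,1)$ and $a\in\mathbb N$, no algorithm has approximation ratio $(2-\varepsilon)\rho+n^a$ on all elections with positive voting costs.*

### 3.2 Relaxed Caps

Theorem 3.1 keeps the cap and roughly triples the number of ballots. The algorithm of Chen et al. (2007) keeps the number of ballots and multiplies the cap by a logarithm. Combining our procedure with their exponential potential function gives the exchange rate between the two resources.

**Theorem 3.7.** *Let $c\ge3$ be an integer. Given a set $S$ on which a split $\ell$-solution exists, one can compute in polynomial time a $c\ell$-solution $(C,D)$ with $S\subseteq C$ and $|C\setminus S|\le|S|/(2^{c-2}-1)$.*

**Theorem 3.8.** *Fix an integer $c\ge1$ and a positive multiple $k$ of $2^{18c}$. Given $\ell$ and an acyclic delegation graph with $\Delta=2$ in which exactly $k$ voters approve nobody, it is NP-hard to distinguish between the following cases:*

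1. *these $k$ voters are the casting voters of an $\ell$-solution;*
2. *every $c\ell$-solution has at least $(1+2^{-18c})k$ casting voters.*

Thus, for small $\varepsilon>0$, paying for $\varepsilon k$ extra ballots replaces the factor $1+\ln k$ by $O(\log\frac1\varepsilon)$ for all $k$. This order is optimal unless P = NP.

## 4 Surcharge under Bounded Sum Length

Alouf-Heffetz et al. (2025) propose Bounded Sum Length as a compromise between the other two constraints. One might expect its surcharge to lie between theirs. In fact, it is linear in the size of the electorate.

**Theorem 4.1.** *There is a constant $\delta>0$ with the following property. Given $\ell$ and an acyclic delegation graph with $\Delta=2$ in which exactly two voters approve nobody, it is NP-hard to distinguish between the following cases:*

1. *these two voters are the casting voters of a solution with length sums at most $\ell$;*
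2. *every solution with length sums at most $\ell$ has at least $\delta n$ casting voters.*

The reason for the difference is that a vote adds the same amount to the power of whoever receives it, whereas its contribution to a length sum depends on its route. A voter may therefore be best sent to one representative, and her predecessors to another. The effect survives every constant relaxation of the bound.

**Theorem 4.2.** *For every integer $c\ge1$ there are constants $k_c$ and $\delta_c>0$ such that, unless P = NP, no polynomial-time algorithm solves the following task. Given the at most $k_c$ casting voters of a solution with length sums at most $\ell$, find a solution with length sums at most $c\ell$ and surcharge at most $\delta_cn$.*

## 5 Conclusion

We measured the difficulty of routing delegations by the number of extra ballots needed to overcome it. Assuming P ≠ NP, this number is zero for path lengths, exactly $2k-3$ for voting power with $k\ge2$ casting voters, and linear in the electorate for length sums. A cap on power can therefore be enforced exactly at a moderate expense, as long as voting costs are positive and comparable.

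Our bounds for relaxed caps differ in the constant in the exponent, and the exact trade-off remains open. It would also be interesting to know whether the threshold $3k-3$ drops when trust is mutual, since our gadgets rely on one-way approvals.

## References

- S. Alouf-Heffetz, Ł. Janeczko, G. Lisowski, and G. Papasotiropoulos. The cost perspective of liquid democracy: Feasibility and control. *AAAI*, 2025. arXiv:2502.02380.
- P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif. Balanced crown decomposition for connectivity constraints. *ESA*, 2021. arXiv:2011.04528.
- J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54(4), 2007.
- M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation*, 206(11), 2008.
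- J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM Journal on Computing*, 36(2), 2006.
- H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2(3), 1976.
- P. Gölz, A. Kahng, S. Mackenzie, and A. D. Procaccia. The fluid mechanics of liquid democracy. *ACM Transactions on Economics and Computation*, 9(4), 2021. arXiv:1808.01906.
- J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.
- D. S. Johnson. Fast algorithms for bin packing. *Journal of Computer and System Sciences*, 8(3), 1974.
- N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7, 1974.
- M. Utke and U. Schmidt-Kraepelin. Anonymous and copy-robust delegations for liquid democracy. *NeurIPS*, 2023. arXiv:2307.01174.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.

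# Appendix

Besides basic flow theory and the NP-hardness of 3-SAT, we use four published results.

**(F1)** (Wolsey, 1982.) Let $g$ be an integer-valued, nondecreasing, submodular function on $2^N$ with $g(\emptyset)=0$ and $g(\{u\})\le\ell$ for all $u$. For nonnegative prices on $N$, the greedy algorithm finds a set $S$ with $g(S)=g(N)$ whose price is at most $H_\ell$ times the minimum price of such a set.

**(F2)** (Chlebík and Chlebíková, 2008.) There is a constant $\alpha_0$ such that, for every sufficiently large fixed $\theta$, it is NP-hard to approximate Minimum Dominating Set within $\ln\theta-\alpha_0\ln\ln\theta$ on graphs of maximum degree at most $\theta$.

**(F3)** (Håstad, 2001.) For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $1/9$ of the clauses.

**(F4)** (Berman and Karpinski, 1999.) There is a constant $\eta>0$ for which the following is NP-hard. Given a graph with $\nu$ vertices and maximum degree at most 3, and an integer $\kappa\le\nu$, distinguish whether its minimum vertex cover has size at most $\kappa$ or at least $\kappa+\eta\nu$.

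## Missing Proofs from Section 2

### Proof of Lemma 2.3

Build a network with a source and two nodes $u^-,u^+$ for each voter $u$. Add an arc of capacity 1 from the source to $u^-$ and an arc of capacity $\ell$ from $u^-$ to $u^+$. For each $(u,w)\in E$, add an arc of capacity $n$ from $u^+$ to $w^-$. Let $g(S)$ be the value of a maximum flow from the source to $S^+=\{u^+:u\in S\}$. This function is integer-valued and nondecreasing, with $g(\emptyset)=0$ and $g(\{u\})\le\ell$.

The value $g(S)$ is the minimum capacity entering a set of nodes that contains $S^+$ and avoids the source. If $X$ and $Y$ attain this minimum for $S$ and $T$, then $X\cup Y$ and $X\cap Y$ are candidates for $S\cup T$ and $S\cap T$. Since cut capacity is submodular, so is $g$.

A split $\ell$-solution on $S$ directly gives a flow of value $n$. Conversely, suppose that $g(S)=n$. Decompose an integral maximum flow into paths, discard cycles, and end each path at its first node in $S^+$. The resulting flow on the arcs $(u^+,w^-)$ is an integral split $\ell$-solution on $S$. ∎

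## Missing Proofs from Section 3

### Proof of Theorem 3.1

**The state.** We maintain a partition of $N$ into *free* voters and *blocks*. Each block is a tree of $G$ directed towards its root, and is either *open* or *closed*.

We also maintain a set of *arcs* carrying positive integral flow. An arc goes from a free voter $u$ either to a free voter whom $u$ approves, or to an open block containing a voter whom $u$ approves. Parallel arcs are merged, and arcs with zero flow are deleted. The *load* of a block is its size plus the flow entering it. We preserve two invariants.

- **(I1)** Every free voter $u$ has $\mathrm{out}(u)=1+\mathrm{in}(u)\le\ell$.
- **(I2)** Every block has load at most $\ell$.

Initially, each member of $S$ is a singleton open block, everyone else is free, and the arcs are given by Lemma 2.3.

**Two operations.** The following are the node aggregation and sawtooth cycle operations of Chen et al. (2007).

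*Absorb.* Suppose that the only arc leaving a free voter $u$ enters a block $B$. Then $u$ joins $B$ by delegating to a member whom she approves, and the arcs entering $u$ are redirected to $B$. By (I1), the load of $B$ does not change.

*Cancel.* Let $R$ be the digraph on the free voters and open blocks that consists of all arcs, together with the reverse of every arc that enters a block. Call a simple directed cycle of $R$ *trivial* if it consists of an arc into a block and the reverse of that arc.

Suppose that $R$ has a nontrivial simple directed cycle, and let $\xi$ be the smallest flow on an arc that it traverses forwards. Subtract $\xi$ on the arcs traversed forwards, and add $\xi$ on the arcs traversed in reverse. No arc is traversed in both directions, so at least one arc disappears.

The cycle enters a block forwards and leaves it in reverse, so no load changes. It always leaves a free voter forwards. If it also enters her forwards, her inflow and outflow both drop by $\xi$. If it enters her in reverse, both are unchanged. Hence the invariants are preserved.

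**Claim 1.** *If a free voter exists and neither operation applies, then there are a free voter $u$ and distinct open blocks $B,B'$ such that:*

- *all arcs leaving $u$ enter blocks;*
- *$(u,B)$ and $(u,B')$ are arcs;*
- *$(u,B)$ is the only arc entering $B$.*

*Proof.* Remove the isolated blocks from $R$. Every remaining node has an outgoing edge. Take a strongly connected component $K$ that no edge leaves. It has at least two nodes.

Each edge of $K$ lies on a simple directed cycle, which must be trivial. Thus each edge of $K$ joins a free voter and a block, and is present in both directions. The underlying simple undirected graph of $K$ is then a tree, because any cycle in it would give a nontrivial cycle of $R$.

All arcs leaving a free voter of $K$ stay in $K$, so they enter blocks. There are at least two of them, as Absorb does not apply. Therefore a leaf of the tree is a block $B$. Every arc entering $B$ has its reverse in $R$, so its tail lies in $K$. Hence exactly one arc $(u,B)$ enters $B$. Let $B'$ be the head of another arc leaving $u$. ∎

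**Promotion.** In the situation of Claim 1 we apply a third operation.

*Promote.* Delete all arcs leaving $u$, close $B$, and make $\{u\}$ a new open block, called the *successor* of $B$.

The deleted arcs all entered blocks, so (I1) is preserved. No arc enters $B$ any longer, so it can be closed. The new block has load $1+\mathrm{in}(u)\le\ell$, and no other load increases, so (I2) is preserved.

No operation increases the number of free voters or the number of arcs, and each decreases at least one of the two. An applicable operation can be found in polynomial time. For Cancel, it suffices to search, for each edge of $R$, for a return path that does not complete a trivial cycle. After at most $n+|E|$ operations no free voter remains, and $N$ is partitioned into blocks of size at most $\ell$.

The successor relation arranges these blocks in $|S|$ *chains*, each beginning with a block rooted in $S$. At any time, the only open block of a chain is its most recent one. By Claim 1, every promoted voter $u$ has two properties.

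- **(P1)** She approves a member of the block preceding hers.
- **(P2)** She approves a member of a block of another chain, and that block was open when $u$ was promoted.

**Withdrawing promotions.** We divide each chain into *groups* by the Next Fit rule of bin packing (Johnson, 1974). The first block starts a group. Each later block joins the current group if the total size stays at most $\ell$, and in that case its root delegates according to (P1). Otherwise, the block starts a new group.

Each group is a tree of size at most $\ell$, rooted at the root of its first block. We have thus obtained an $\ell$-solution whose casting voters include $S$. Moreover, any two consecutive groups of a chain together have more than $\ell$ voters.

Let chain $j$ have $m_j$ groups. Pair its first group with its second, its third with its fourth, and so on. This gives $p=\sum_j\lfloor m_j/2\rfloor$ disjoint pairs, each with more than $\ell$ voters. Hence $p<n/\ell$, so $p\le q-1$. The surcharge is
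$$\sum_j(m_j-1)\le2p\le2q-2. \tag{1}$$
We are done if $q=1$ or if one of these inequalities is strict.

**Saving the last ballot.** Suppose that $q\ge2$ and that equality holds throughout (1). Then every $m_j$ is odd and $p=q-1$. The last groups of the chains are all unpaired, so together they contain at most $n-(q-1)\ell\le\ell$ voters.

Some chain has at least three groups, so some last group is rooted at a promoted voter. Among the promoted roots of last groups, let $u$ be the one promoted latest. Let $B'$ be the block given by (P2) for $u$, and let $\Gamma$ be the last group of the chain of $B'$.

By the choice of $u$, the first block of $\Gamma$ was opened before $u$ was promoted. At the time of that promotion, $B'$ was the most recent block of its chain. Therefore $B'$ is the first block of $\Gamma$ or a later one, and so $B'\subseteq\Gamma$.

Let $u$ delegate to the member of $B'$ whom she approves. This merges two different last groups into one tree of size at most $\ell$. Since $u\notin S$, the surcharge drops to $2q-3$.

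The final assertion of the theorem follows from $q\le|S|$. ∎

### Proof of Theorem 3.3

**Weights.** We first build a *skeleton*, which is an acyclic delegation graph with nonnegative integer vertex weights, together with an integer $L$. Let $\sigma$ be its number of vertices. Given an integer $M$, we turn the skeleton into an election by attaching $Mw$ followers to each vertex of weight $w$, and we set $\ell=ML+\sigma$. The following facts are immediate.

- **(W1)** A solution of the skeleton whose trees have weight at most $L$ extends to an $\ell$-solution with the same casting voters.
- **(W2)** Every solution of the election restricts to a solution of the skeleton. If $z$ followers cast a ballot, then the root of a skeleton tree of weight $W$ has power at least $MW-z$.

**The gadget.** Let $\varphi$ have variables $x_1,\dots,x_p$ and $m\ge1$ clauses of three literals each. As in classical reductions for constrained paths (Gabow et al., 1976), a path will choose one literal of every variable.

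A gadget has vertices $z_0,\dots,z_p$, one vertex for each literal, and two vertices $a,a'$ for each clause. We call $z_0$ the *hub* and $a$ a *clause vertex*. The gadget is attached to two outside vertices, its *main exit* and its *side exit*. The approvals are as follows.

- For $1\le i\le p$, vertex $z_{i-1}$ approves $x_i$ and $\neg x_i$. Each of these two literals approves $z_i$ and the side exit.
- Vertex $z_p$ approves the main exit.
- For each clause, $a$ approves its first literal and $a'$, while $a'$ approves its other two literals.

Only the hub and the clause vertices may have nonzero weight. The gadget has two properties.

**(G1)** *If $\varphi$ is satisfiable, all vertices of the gadget can delegate so that the hub leads to the main exit and every clause vertex leads to the side exit.*

To see this, fix a satisfying assignment. Route the hub through the false literals, and let the true literals delegate to the side exit. Route each clause vertex to a true literal of its clause. The remaining vertices $a'$ delegate arbitrarily.

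**(G2)** *Suppose that every assignment falsifies at least $t$ clauses, and consider a solution in which no vertex of the gadget casts a ballot. Then either the path of the hub leaves the gadget through the side exit, or it leaves through the main exit and at least $t$ clause vertices of the gadget lie in the tree of the hub.*

Indeed, a path that leaves through the main exit visits exactly one literal of each variable. Consider the assignment that makes the visited literals false. Every clause that it falsifies has all three literals on the path, so the path of its clause vertex joins the path of the hub.

**The skeleton.** Put $P=km$ and $L=P(P+1)$. Take vertices $t_0,\dots,t_{k-1}$ that approve nobody. Vertex $t_0$ has weight $P+1$, and the others have weight 0. Add the following $2k-3$ disjoint gadgets.

| Gadget | Weight of the hub | Weight of each clause vertex | Main exit | Side exit |
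|---|---|---|---|---|
| $X_1$ | $L-P+1$ | $P+1$ | $t_1$ | $t_0$ |
| $X_j$, for $2\le j\le k-1$ | $L-P$ | $P+1$ | $t_j$ | $t_0$ |
| $Y_j$, for $2\le j\le k-1$ | $P$ | $1$ | hub of $X_j$ | hub of $X_1$ |

Set $M=\sigma+3k$. The resulting election has polynomial size, is acyclic, and has $\Delta=2$. Only $t_0,\dots,t_{k-1}$ approve nobody.

**The satisfiable case.** Apply (G1) in every gadget. The trees then have the following weights.

- For $j\ge2$, the tree of $t_j$ has weight $(L-P)+P=L$.
- The tree of $t_1$ has weight $L-P+1+(k-2)m=L-2m+1\le L$.
- The tree of $t_0$ has weight $(P+1)(1+(k-1)m)\le(P+1)km=L$.

By (W1), there is an $\ell$-solution whose casting voters are $t_0,\dots,t_{k-1}$.

**The unsatisfiable case.** Consider any solution with at most $3k-4$ casting voters. The voters $t_0,\dots,t_{k-1}$ must cast a ballot, so one of the $2k-3$ gadgets has no casting vertex. Apply (G2) to it with $t=1$.

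If this gadget is some $X_j$, then its hub shares a tree with $t_0$ or with a clause vertex of $X_j$. This tree has weight at least $(L-P)+(P+1)=L+1$.

If it is some $Y_j$, there are two possibilities. Its hub may share a tree with the hub of $X_1$, which gives weight at least $P+(L-P+1)=L+1$. Otherwise, it shares a tree with the hub of $X_j$ and a clause vertex of $Y_j$, which gives weight at least $P+(L-P)+1=L+1$.

By (W2), some casting voter has power at least $M(L+1)-(3k-4)=\ell+4$. Hence every $\ell$-solution has at least $3k-3$ casting voters. ∎

### Proof of Proposition 3.4

Take the election above for an unsatisfiable formula. It remains to give a split $\ell$-solution on $\{t_0,\dots,t_{k-1}\}$.

We first route the votes of the followers, measured in units of $M$. In each gadget, $z_{i-1}$ divides what she holds equally between $x_i$ and $\neg x_i$, who pass it on to $z_i$. Vertex $z_p$ passes everything to the main exit. Each clause vertex sends her weight to her first literal, who passes it on to the side exit.

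Every hub and every $t_j$ now holds the same amount as in the satisfiable case, which is at most $L$. Each $z_i$ holds as much as her hub, and a clause vertex holds at most $P+1\le L$. A literal holds at most $L/2+m(P+1)$, which is at most $L$ because $k\ge2$.

Finally, route the votes of the $\sigma$ skeleton vertices along arbitrary paths to $\{t_0,\dots,t_{k-1}\}$. Nobody handles more than $ML+\sigma=\ell$ votes. ∎

### Proof of Theorem 3.5

Define
$$Z=\{u:v(u)\le d(u)\},\qquad \pi(u)=\max\{0,v(u)-d(u)\},\qquad \beta_0=\sum_{u\in N}\min\{v(u),d(u)\}.$$
A solution with casting voters $C$ costs at least $\beta_0+\pi(C)$, with equality if $Z\subseteq C$. Let $C^*$ be the casting voters of an optimal $\ell$-solution. Then $g(C^*)=n=g(N)$.

By (F1) and Lemma 2.3, we can find a set $S$ with $g(S)=n$ and $\pi(S)\le H_\ell\,\pi(C^*)$. Add $Z$ to $S$, which changes neither $g(S)$ nor $\pi(S)$. Theorem 3.1 then gives an $\ell$-solution of cost at most
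$$\beta_0+H_\ell\,\pi(C^*)+2\lceil n/\ell\rceil v_{\max}\le H_\ell\cdot\mathrm{OPT}+2\lceil n/\ell\rceil v_{\max}.$$
The second assertion follows from $\mathrm{OPT}\ge|C^*|\,v_{\min}\ge\lceil n/\ell\rceil v_{\min}$. ∎

### Proof of Theorem 3.6

**Part 1.** Put $r=\lceil\ln\ell\rceil$ and $\theta=\lfloor(\ell-1)/r\rfloor-1$, so that $r(\theta+1)\le\ell-1$. Let $Q$ be a graph with $\nu$ vertices, maximum degree at most $\theta$, and domination number $\gamma$. We may assume that $\ell-1$ divides $\nu$, because taking $\ell-1$ disjoint copies of $Q$ preserves approximation ratios.

For each vertex $u$ of $Q$, create a *set voter* $s_u$ and $r$ *element voters*. These element voters approve $s_w$ for every $w$ in the closed neighborhood of $u$. As in the hardness proof of Alouf-Heffetz et al. (2025), dummy voters will collect the unused set voters. Divide the set voters into classes of size $\ell-1$, and let the members of each class approve a new *dummy* who approves nobody. Costs are uniform.

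Since $\gamma\ge\nu/(\theta+1)$, the number of dummies is $\nu/(\ell-1)\le\gamma/r$. Let the dummies and the set voters of a minimum dominating set cast a ballot, and let every element voter delegate to a casting set voter. A set voter then has power at most $1+r(\theta+1)\le\ell$, and a dummy has power at most $\ell$. Thus $\mathrm{OPT}\le(1+1/r)\gamma$.

Conversely, take an $\ell$-solution $(C,D)$ with $x$ casting set voters and $y$ casting element voters. The dummies can represent at most $\nu$ other voters, and they represent all $\nu-x$ delegating set voters. Hence they represent at most $x$ element voters.

If a vertex is not dominated by the casting set voters, then each of its $r$ element voters casts a ballot or is represented by a dummy. There are therefore at most $(x+y)/r$ such vertices. Adding them gives a dominating set of size at most $x+(x+y)/r\le(1+1/r)|C|$.

An algorithm with ratio $\lambda$ thus approximates Minimum Dominating Set within $\lambda(1+1/r)^2$. By (F2), unless P = NP,
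$$\lambda\ge\frac{\ln\theta-\alpha_0\ln\ln\theta}{(1+1/r)^2}=\ln\ell-O(\ln\ln\ell).$$

**Part 2.** Use the election of Theorem 3.3 with $k=\lceil6/\varepsilon\rceil$. Set all delegating costs to 0. Give $t_0,\dots,t_{k-1}$ voting cost 1, and give everyone else voting cost $\rho=n^{a+1}$.

If the formula is satisfiable, then $\mathrm{OPT}=k$. Otherwise, $\mathrm{OPT}>(2k-3)\rho$. Since $n\ge k\ge6/\varepsilon$, we have
$$\big((2-\varepsilon)\rho+n^a\big)k\le(2-\varepsilon/2)\rho k\le(2k-3)\rho.$$
An algorithm with the stated ratio would therefore decide 3-SAT. ∎

### Proof of Theorem 3.7

We use the state from the proof of Theorem 3.1. We keep (I1), but now allow blocks to have load up to $c\ell$. Following Chen et al. (2007), consider the potential
$$\Phi=\sum_{B\text{ open}}2^{\mathrm{load}(B)/\ell}.$$
Initially $\Phi\le2|S|$. Absorb and Cancel do not change $\Phi$.

When neither applies, take $u,B,B'$ from Claim 1, whose proof does not use (I2). Let $b\ell$ and $b'\ell$ be the loads of $B$ and $B'$. Let $x\ell$ and $y\ell$ be the flows on $(u,B)$ and $(u,B')$. By (I1), $x+y\le1$. There are three cases, of which the first two follow Chen et al.

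1. *If $b+y\le b'$,* move the flow of $(u,B')$ onto $(u,B)$. The two new loads lie between the old ones and have the same sum. By convexity, $\Phi$ does not increase.

2. *If $b+y>b'$ and $b'+x\le c$,* move the flow of $(u,B)$ onto $(u,B')$ and close $B$. The change in $\Phi$ is
$$2^{b'}(2^x-1)-2^b\le2^b\,(2^{x+y}-2^y-1)\le0.$$

3. *Otherwise,* promote $u$. Here $b>b'-y>c-x-y\ge c-1$. The term $2^b$ disappears, a term of at most 2 appears, and no other term grows. Hence $\Phi$ drops by at least $2^{c-1}-2$.

Each case preserves the invariants and removes an arc, so the process ends after at most $n+|E|$ operations. The final blocks form a $c\ell$-solution. Its surcharge is the number of promotions, which is at most $2|S|/(2^{c-1}-2)=|S|/(2^{c-2}-1)$. ∎

### Proof of Theorem 3.8

We apply the binary tree amplification of Chen et al. (2007) to the gadget of Theorem 3.3. Let $\varphi$ be a formula from (F3) with $m$ clauses. Put $h=18c$ and $L=2m$.

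Arrange gadgets in a complete binary tree with $h$ levels. The two exits of a gadget are the hubs of its two children. On the last level, the exits are $2^h$ new vertices that approve nobody. The hub of the root gadget has weight $2m$. Every main exit has weight 0, every side exit has weight $m$, and every clause vertex has weight 1. Turn this skeleton into an election with $M=c\sigma$ and $\ell=ML+\sigma$.

Suppose that $\varphi$ is satisfiable, and apply (G1) everywhere. If a hub holds weight $2m$, then its main exit holds $2m$ and its side exit holds $m+m$. By induction, every tree has weight $L$. By (W1), the $2^h$ final exits are the casting voters of an $\ell$-solution.

Now suppose that every assignment falsifies at least $m/9$ clauses, and that only the final exits cast a ballot. The path of the root hub crosses $h$ gadgets. By (G2), each of them contributes its side exit or at least $m/9$ of its clause vertices to the tree of the root hub. This tree has weight at least
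$$2m+hm/9=(c+1)L.$$
By (W2), its root has power at least $(c+1)ML>cML+c\sigma=c\ell$. So every $c\ell$-solution has an additional casting voter.

Finally, take $k/2^h$ disjoint copies of this election, with the same $\ell$. In the first case, the $k$ final exits suffice. In the second case, each copy needs an additional casting voter. ∎

## Missing Proofs from Section 4

### Proof of Theorem 4.1

Take an instance of (F4) with $\nu$ vertices, $\mu\le3\nu/2$ edges, and threshold $\kappa$. We create the following voters.

- Two voters $s$ and $t$ approve nobody.
- For each vertex, a *relay* approves $t$, and a *vertex voter* approves $s$ and this relay.
- For each edge, an *edge voter* approves the vertex voters of its two endpoints.
- Voter $s$ has $3\kappa+3\mu$ followers.

Set $\ell=\nu+2\kappa+3\mu$. The graph is acyclic, has $\Delta=2$, and has $n\le13\nu$ voters. All its paths have length at most 3.

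Consider first a solution whose only casting voters are $s$ and $t$. Let $U$ be the set of vertices whose voters are represented by $t$, and put $e=|U|-\kappa$. Let $y$ be the number of edge voters represented by $s$. The two length sums are
$$
\begin{aligned}
\lambda_s&=3\kappa+3\mu+(\nu-|U|)+2y=\ell+2y-e,\\
\lambda_t&=\nu+2|U|+3(\mu-y)=\ell+2e-3y.
\end{aligned}\tag{2}
$$

If there is a vertex cover of size at most $\kappa$, extend it to a cover $U$ of size exactly $\kappa$. Route all edge voters through $U$ to $t$, and route the other vertex voters to $s$. Then $e=y=0$, and both length sums equal $\ell$.

Conversely, take a solution with length sums at most $\ell$ and with $x$ casting voters besides $s$ and $t$. Each of these $x$ voters has a tree of at most five voters. Make each of them delegate arbitrarily, which gives a solution because the graph is acyclic. In the new solution, $\lambda_s$ and $\lambda_t$ are at most $\ell+15x$. By (2),
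$$e+y=5(2y-e)+3(2e-3y)\le120x.$$
The set $U$ covers all but at most $y$ edges. Hence there is a vertex cover of size at most $|U|+y\le\kappa+120x$. In the negative case of (F4), it follows that $x\ge\eta\nu/120\ge\eta n/1560$. ∎

### Proof of Theorem 4.2

By (F2), we can fix $\theta$ so that approximating Minimum Dominating Set within $33(c+1)$ is NP-hard on graphs of maximum degree at most $\theta$. Throughout this proof, constants may depend on $c$.

Let $Q$ be such a graph on $\nu$ vertices, where $\nu$ is sufficiently large. Let $\kappa\ge\nu/(\theta+1)$ be its domination number. We may assume that $\kappa$ is known, since we can try all values and keep the smallest dominating set found. Put
$$A=(\theta+1)^2,\qquad W=\lceil A\nu/\kappa\rceil,\qquad K=\lceil8\kappa A/\nu\rceil,\qquad\ell=3\nu W.$$
Then $\nu A\le\kappa W$, $W\le A(\theta+1)$, and $K\le8A$. We set $k_c=8A+1$.

Create voters $s,t_1,\dots,t_K$ who approve nobody. For each vertex $u$ of $Q$, add:

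- an *exit path* of $A$ voters, the last of whom approves all of $t_1,\dots,t_K$;
- a *set voter* with $W$ followers, who approves $s$ and the first voter of this exit path;
- an *entry path* of $A$ voters, the last of whom approves the set voters of the closed neighborhood of $u$.

The graph is acyclic, has $n=O(\nu)$ voters, and has no path longer than $2A+1\le3A$. Every voter other than $s,t_1,\dots,t_K$ can be reached by only a constant number of voters.

**The promise holds for $\{s,t_1,\dots,t_K\}$.** Let the set voters of a minimum dominating set delegate to their exit paths, and route every entry path to one of these set voters. Let the remaining set voters delegate to $s$. The length sum of $s$ is at most $\nu(1+2W)\le\ell$.

At most $2\nu A+\kappa(W+1)\le4\kappa W$ voters are routed to $t_1,\dots,t_K$. Their depths add up to at most $12\kappa WA\le K\ell/2$. The voters using any one exit path contribute only a constant, which is at most $\ell/2$ for large $\nu$. Attach the exit paths one at a time, each to the voter $t_i$ with the smallest current length sum. That sum is at most $\ell/2$ before the step, so it is at most $\ell$ afterwards.

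**Recovering a dominating set.** Suppose that an algorithm returns a solution with length sums at most $c\ell$ and surcharge $x\le\delta_cn$. Make the $x$ additional casting voters delegate arbitrarily. This raises each remaining length sum by $O(x)$, which is at most $\ell$ if $\delta_c$ is a sufficiently small constant. All length sums are now at most $(c+1)\ell$.

Let $U$ be the set of vertices whose set voters delegate to their exit paths. Their followers have depth at least $A$, so $|U|\,WA\le K(c+1)\ell$. This gives
$$|U|\le\frac{3(c+1)K\nu}{A}\le3(c+1)\Big(8\kappa+\frac{\nu}{A}\Big)\le27(c+1)\kappa.$$

If a vertex is not dominated by $U$, then its entry path leads to $s$ and contributes at least $A^2/2$ to the length sum of $s$. The number of such vertices is at most
$$\frac{2(c+1)\ell}{A^2}=\frac{6(c+1)\nu W}{A^2}\le\frac{6(c+1)\nu}{\theta+1}\le6(c+1)\kappa.$$
Adding them to $U$ gives a dominating set of size at most $33(c+1)\kappa$. By the choice of $\theta$, a polynomial-time algorithm for the task would imply P = NP. ∎
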